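\documentclass[a4paper,12pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\dee}{\,\mathrm d}
\newcommand{\ee}{\mathrm e}
\newcommand{\ii}{\mathrm i}
\newcommand{\E}{\mathrm E}
\newcommand{\Fock}{\mathcal F}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{Repulsiveness of determinantal point processes,\\
Ripley's $K$-function,\\ and an uncertainty principle for balls}
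\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Of two stationary point processes with intensity $\rho$, one is called more
repulsive if its $K$-function is smaller at every distance. We study this order
for determinantal point processes (DPPs) with continuous Hermitian kernels.
Suppose that the kernel is translation invariant on $\R^d$ with $d\ge2$, or that
the process is planar, stationary and isotropic. We prove that for every ball
$B_r$ of radius $r$, the $K$- and $J$-functions satisfy
\[
K(r)\ge |B_r|-\bigl(1-\ee^{-\rho|B_r|}\bigr)/\rho,
\qquad J(r)\le \ee^{\rho|B_r|},
\]
and that equality at a single distance characterizes the Ginibre process. Hence
the Ginibre process is the unique most repulsive stationary isotropic planar DPP
with such a kernel. It is also more repulsive than every planar model with a
translation invariant kernel, although these models have no most repulsive
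member. For an arbitrary stationary planar DPP with a continuous Hermitian
kernel, we obtain the bound on $K$ only for sufficiently large $r$. The main tool
is an uncertainty principle without unspecified constants: if $d\ge2$ and the
spectrum of $f\in L^2(\R^d)$ lies in a ball $B$, then at least the fraction
$\ee^{-|B||E|}$ of the energy of $f$ lies outside any given Borel set $E$.
\end{abstract}

\section{Introduction}

Determinantal point processes (DPPs) are tractable models for regular point
patterns, but they cannot be arbitrarily regular. This paper bounds their
regularity at every distance, in terms of two standard functional summary
statistics.

\subsection{Background and aim of the paper}

One of the aims of \citet{LMR} was to find out how much repulsiveness a DPP can
describe. They work with translation invariant kernels $C(x,y)=C_0(x-y)$, and
their Appendix~J offers two criteria for comparing processes of equal intensity
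$\rho$. By the first criterion, a process is more repulsive than another if its
$K$-function is smaller at all distances. As this is only a partial order, they
turn to the number $\mu=\rho\int(1-g)\le1$, where $g$ is the pair correlation
function. Many DPPs have $\mu=1$. Among these they single out the one whose
spectral density is the indicator of a ball, which in the plane is the jinc-like
DPP.

We return to the first criterion. Let $B_r$ be the closed ball of radius $r$ about
the origin, and let $|\cdot|$ denote volume. The inequality at issue is
\begin{equation}\label{e:intro}
K(r)\ \ge\ |B_r|-\frac{1-\ee^{-\rho|B_r|}}{\rho},\qquad r>0.
\end{equation}
In the plane, its right hand side is the $K$-function of the Ginibre process. For
DPPs with continuous Hermitian kernels, our aims are:
\begin{enumerate}
\item[(i)] to prove \eqref{e:intro}, together with a stronger bound for the
$J$-function, for all translation invariant kernels in dimension $d\ge2$;
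\item[(ii)] to prove the same bounds for all stationary isotropic planar DPPs,
whether or not the kernel is translation invariant;
\item[(iii)] to show that within these classes, equality at one distance
identifies the Ginibre process;
\item[(iv)] to show that for $d\ge2$, the class in (i) has no most repulsive
member.
\end{enumerate}
One class of anisotropic planar DPPs with complex kernels is not fully covered.
For this class we prove \eqref{e:intro} only for large $r$, see
Section~\ref{sec:remaining}.

\subsection{Single criteria versus bounds at every distance}

The earlier optimality results that we know of concern one number attached to the
process. Among translation invariant kernels, the jinc-like DPP minimizes the
renormalized logarithmic energy \citep{BS} and the curvature of $g$ at the origin
\citep{BL}. \citet{MO} show that conditioning a DPP on a point removes at most one
other point, and they compare the law of this point for the jinc-like DPP with
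the Gaussian law found for the Ginibre process by \citet{Goldman}.

A rearrangement of the spectral density does not give \eqref{e:intro}, since at
some distances an ellipse does better than the disc
(Proposition~\ref{prop:none}). Instead we prove that if $d\ge2$ and the Fourier
transform of $f\in L^2(\R^d)$ is supported in a ball $B$, then
\begin{equation}\label{e:up}
\int_{\R^d\setminus E}|f|^2\ \ge\ \ee^{-|B||E|}\int_{\R^d}|f|^2
\end{equation}
for every Borel set $E$. To our knowledge \eqref{e:up} is new. It should be
compared with the following results.
\begin{itemize}
\item The bound of \citet{DS} has the factor $1-|B||E|$, and gives nothing once
$|B||E|\ge1$.
\item The inequalities of \citet{Nazarov} and \citet{Jaming} allow general spectra
and have a better order when $|B||E|$ is large. Their constants are unspecified,
whereas \eqref{e:intro} needs both the prefactor and the constant in the exponent
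to be one.
\item \citet{NT} prove an inequality of the same form for the short-time Fourier
transform with a Gaussian window, using isoperimetry and the holomorphic structure
of that transform. We share with them the use of a differential inequality along
level sets. Ours is obtained by sweeping the exterior of the convex hull of a
level set with supporting lines.
\end{itemize}

\subsection{Outline}

Section~\ref{sec:setting} fixes the setting and reduces the problem to a bound for
one eigenvalue. Section~\ref{sec:main} states the results on repulsiveness, and
Section~\ref{sec:conc} gives the concentration inequalities behind them.
Section~\ref{sec:concl} contains concluding remarks. The proofs are in
Appendices~\ref{app:summary}--\ref{app:large}.

\section{Definitions, summary statistics, and stationary kernels}
\label{sec:setting}

\subsection{Definition}

A point process $X$ on $\R^d$ is a DPP with kernel $C$ if its product densities
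are $\rho^{(n)}(x_1,\dots,x_n)=\det[C(x_i,x_j)]_{i,j=1}^n$. We use the existence
conditions of \citet[Section~2.3]{LMR}:
\begin{enumerate}
\item[(C1)] $C$ is continuous, Hermitian and non-negative definite;
\item[(C2)] for every compact $S$, the integral operator with kernel $C$ on
$L^2(S)$ has no eigenvalue above one.
\end{enumerate}

\begin{assumption}\label{ass}
Throughout, $X$ is a DPP whose kernel satisfies (C1)--(C2), and $X$ is stationary
with intensity $\rho>0$.
\end{assumption}

Stationarity and isotropy always refer to the distribution of $X$. Replacing
$C(x,y)$ by $\overline{\chi(x)}C(x,y)\chi(y)$ with $|\chi|=1$, or by its complex
conjugate, changes neither the distribution nor the eigenvalues in (C2).

Inner products are linear in the second argument, and the Fourier transform is
$\hat f(\xi)=\int f(x)\ee^{-2\pi\ii x\cdot\xi}\dee x$. The spectrum of $f$ is the
support of $\hat f$.

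\subsection{Summary statistics}

The pair correlation function is $g(x)=1-|C(0,x)|^2/\rho^2$, and Ripley's
$K$-function is $K(r)=\int_{B_r}g$. Set
\begin{equation}\label{e:mu}
\mu(r)=\rho\bigl(|B_r|-K(r)\bigr)=\frac1\rho\int_{B_r}|C(0,x)|^2\dee x ,
\end{equation}
so that $\mu(r)$ increases to $\mu$. Let $F(r)$ and $G(r)$ be the probabilities
that $B_r$ contains a point, under the distribution of $X$ and under its reduced
Palm distribution at the origin, respectively. The $J$-function of \citet{vLB} is
$J=(1-G)/(1-F)$. Regularity is indicated by small values of $K$ and by large
values of $J$. Finally, let $\lambda(r)$ be the largest eigenvalue of $C$ on
$L^2(B_r)$.

The following is verified in Appendix~\ref{app:summary}.

\begin{lemma}\label{lem:summary}
We have $\mu(r)\le\lambda(r)$. If $\lambda(r)<1$, then $F(r)<1$ and
\[
\frac1{1-\mu(r)}\ \le\ J(r)\ \le\ \frac1{1-\lambda(r)} .
\]
\end{lemma}

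In particular $C(0,\cdot)\in L^2(\R^d)$. So if $C(x,y)=C_0(x-y)$, then by
Corollary~3.3 in \citet{LMR}, $C_0$ has a spectral density $\varphi$ with
\begin{equation}\label{e:phi}
0\le\varphi\le1,\qquad \int\varphi=\rho .
\end{equation}

\subsection{Stationary kernels in the plane}

A stationary DPP need not have a translation invariant kernel. For $x,y\in\R^2$,
write $x\wedge y=x_1y_2-x_2y_1$. We say that $C$ has \emph{twist} $b\in\R$ if
\begin{equation}\label{e:twist}
C(x,y)=C_0(x-y)\,\ee^{\ii b\,x\wedge y}.
\end{equation}
The \emph{Ginibre process} with intensity $\rho$ is given by $b=\pi\rho$ and
$C_0(x)=\rho\,\ee^{-\pi\rho\|x\|^2/2}$. It is stationary and isotropic, and by
\eqref{e:mu} it has
\begin{equation}\label{e:gin}
\mu(r)=1-\ee^{-\pi\rho r^2}.
\end{equation}
Other examples of \eqref{e:twist} are the Ginibre-type processes of \citet{Shirai}
and the Weyl--Heisenberg ensembles of \citet{APRT}.

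The next proposition is auxiliary. Its proof in Appendix~\ref{app:twist} combines
standard arguments.

\begin{proposition}\label{prop:twist}
If $d=2$, then $X$ has a kernel of the form \eqref{e:twist}, obtained from $C$ by
a change of phases. If $X$ is also isotropic, $C_0$ can be taken to be radial.
\end{proposition}

\section{Bounds for repulsiveness}\label{sec:main}

\subsection{The main result}

\begin{theorem}\label{thm:main}
Under Assumption~\ref{ass}, suppose that one of the following holds:
\begin{enumerate}
\item[(a)] $d\ge2$ and $C(x,y)=C_0(x-y)$;
\item[(b)] $d=2$ and $X$ is isotropic;
\item[(c)] $d=2$ and $C$ has twist $b$ with $|b|\ge\pi\rho$.
\end{enumerate}
Then for every $r>0$,
\begin{align}
\lambda(r)&\le 1-\ee^{-\rho|B_r|},\label{e:lambda}\\
J(r)&\le \ee^{\rho|B_r|},\label{e:J}\\
K(r)&\ge |B_r|-\bigl(1-\ee^{-\rho|B_r|}\bigr)/\rho.\label{e:K}
\end{align}
If $d=2$ and $X$ is the Ginibre process, all three are equalities for every $r$.
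Otherwise all three are strict for every $r>0$.
\end{theorem}

The theorem is proved in Appendix~\ref{app:main}. Case (a) contains all the
stationary models of \citet{LMR}, and it requires neither isotropy nor smoothness.
Case (c) is essentially a consequence of an inequality of \citet{Flandrin}.

\begin{remark}
By Theorem~1 in \citet{MO}, $\mu(r)$ is the probability that conditioning on a
point at the origin removes a point from $B_r$. Thus \eqref{e:K} says that the
removed point, if there is one, is stochastically at least as far away as the
nearest point of a Poisson process with the same intensity. Here we place it at
infinity when no point is removed.
\end{remark}

\begin{remark}\label{rem:jinc}
Write $a=\rho|B_r|$. The theorem fails for $d=1$, since the sinc kernel has
$\mu(r)=a-O(a^3)$ as $a\to0$. For the jinc-like DPP, in terms of the Bessel
functions $J_0$ and $J_1$,
\[
\mu(r)=1-J_0(2\sqrt a)^2-J_1(2\sqrt a)^2=a-\frac{a^2}2+\frac{5a^3}{36}+O(a^4).
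\]
So in the plane, \eqref{e:K} is accurate to second order in $a$ even within
case~(a). At $a=1$, the jinc-like DPP has $\mu(r)=0.617$ and the bound is $0.632$.
\end{remark}

\subsection{Most repulsive models}

Call a process \emph{most repulsive} in a class of processes with intensity $\rho$
if it belongs to the class and has the smallest $K$-function at every distance.
The following corollary is verified in Appendix~\ref{app:main}.

\begin{corollary}\label{cor}
The Ginibre process is the unique most repulsive process among the isotropic
planar DPPs satisfying Assumption~\ref{ass}. Moreover, among all the planar DPPs
with intensity $\rho$ in Theorem~\ref{thm:main}, it minimizes
\begin{enumerate}
\item[(i)] the energy $\int V(\|x\|)g(x)\dee x$, for every non-increasing
$V:(0,\infty)\to[0,\infty)$;
\item[(ii)] the variance of the number of points in $B_r$, for every $r>0$.
\end{enumerate}
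\end{corollary}

The situation is different if only translation invariant kernels are allowed, as
shown in Appendix~\ref{app:none}.

\begin{proposition}\label{prop:none}
For $d\ge2$, there is no most repulsive process among the DPPs with intensity
$\rho$ in case (a).
\end{proposition}

\subsection{The remaining planar models}\label{sec:remaining}

By Proposition~\ref{prop:twist}, the only planar processes that satisfy
Assumption~\ref{ass} and are not covered by Theorem~\ref{thm:main} are anisotropic
and have $0<|b|<\pi\rho$. We have not been able to prove \eqref{e:K} for them at
all distances. The following weaker statement is proved in
Appendix~\ref{app:large}.

\begin{proposition}\label{prop:large}
Let $d=2$, and let $X$ be any process satisfying Assumption~\ref{ass} other than
the Ginibre process. Then \eqref{e:K} holds strictly for all $r\ge r_0$, where
$r_0$ depends on $X$.
\end{proposition}

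\section{Concentration inequalities}\label{sec:conc}

\subsection{Functions with spectrum in a ball}

\begin{theorem}\label{thm:up}
Let $d\ge2$, and let $f\in L^2(\R^d)$ be non-zero with spectrum in a closed ball
$B$. If $\varphi$ is a Borel function satisfying \eqref{e:phi} with
$0<\rho<\infty$, then
\[
\int\varphi|f|^2\ <\ \bigl(1-\ee^{-\rho|B|}\bigr)\int|f|^2 .
\]
\end{theorem}

Taking $\varphi=\mathbf 1_E$ gives \eqref{e:up}. The constant one in the exponent
cannot be lowered, as is seen by taking $\hat f=\mathbf 1_B$ and letting $E$ be a
small ball about the origin.

The proof in Appendix~\ref{app:up} rests on the inequality
\begin{equation}\label{e:level}
\int_{\{|f|^2\le t\}}|f|^2\ \ge\ \frac t{|B|},\qquad 0<t<\max|f|^2 .
\end{equation}
In the plane the idea is as follows. A supporting line of the convex hull of
$\{|f|^2>t\}$ touches it at a point where $|f|^2=t$. Since $f$ is band-limited
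along the line, the integral of $|f|^2$ over the line, weighted by the distance to
that point, cannot be small. As the line rolls around the hull, this weight is
exactly the area element swept out. The last fact is Mamikon's principle of
sweeping tangents \citep{AM}. The resulting bound depends on neither the size nor
the shape of the level set.

\subsection{Kernels with non-zero twist}\label{sec:weyl}

We need some standard facts, see e.g.\ \citet[Chapter~1]{Folland}. Identify $\R^2$
with $\mathbb C$. Let $\Fock$ be the Bargmann space of entire functions, with
orthonormal basis $e_n(w)=w^n/\sqrt{n!}$ and annihilation operator
$D=\mathrm d/\mathrm dw$. The Weyl operators $W(z)=\exp(zD^*-\bar zD)$ satisfy
$W(x)^*W(y)=\ee^{\ii x\wedge y}W(y-x)$. A unit vector is \emph{coherent} if it is
a multiple of $\ee^{\alpha w}$ for some $\alpha\in\mathbb C$. Two coherent vectors
are never orthogonal.

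For a unit vector $\psi$, the map $V_\psi f(z)=\pi^{-1/2}\ip{W(z)\psi}{f}$ is an
isometry from $\Fock$ into $L^2(\mathbb C)$. The projection $\Pi_\psi$ onto its
range has kernel $\pi^{-1}\ip{W(x)\psi}{W(y)\psi}$, and orthogonal vectors give
orthogonal ranges. Further, the transform
\begin{equation}\label{e:transform}
T\longmapsto\pi^{-1/2}\tr\bigl(TW(\cdot)\bigr)
\end{equation}
extends to a unitary map from the Hilbert--Schmidt operators on $\Fock$ onto
$L^2(\mathbb C)$.

Suppose that $C$ has twist $b\ne0$. A dilation and, if necessary, a complex
conjugation reduce this to $b=1$, without changing $\nu=\pi\rho/|b|$ or the form
of \eqref{e:lambda}--\eqref{e:K}. As $C_0\in L^2$ and $C$ is Hermitian,
$C_0(-z)=\pi^{-1}\tr(TW(z))$ for a self-adjoint Hilbert--Schmidt operator $T$.
Let $t_i$ be its eigenvalues and $\psi_i$ orthonormal eigenvectors. Then the
integral operator with kernel $C$ is
\begin{equation}\label{e:T}
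\sum_i t_i\Pi_{\psi_i},\qquad\text{where}\quad 0\le t_i\le1,\quad \sum_it_i=\nu .
\end{equation}
The bounds on $t_i$ come from (C1)--(C2), and the sum is found by taking the trace
over a disc. If $C_0$ is radial, then $T$ commutes with rotations, and we can take
$\psi_i=e_i$.

Let $M_r$ denote multiplication by $\mathbf 1_{B_r}$. The following is proved in
Appendix~\ref{app:weyl}.

\begin{proposition}\label{prop:weyl}
Let $r>0$.
\begin{enumerate}
\item[(i)] If $I\subset\{0,1,\dots\}$ has $m<\infty$ elements and
$\Pi_I=\sum_{n\in I}\Pi_{e_n}$, then
\[
\|M_r\Pi_IM_r\|\le1-\ee^{-mr^2},
\]
with equality only if $I=\emptyset$ or $I=\{0\}$.
\item[(ii)] For every unit vector $\psi$, we have
$\|M_r\Pi_\psi M_r\|\le1-\ee^{-r^2}$, with equality only if $\psi$ is coherent.
\end{enumerate}
\end{proposition}

\section{Concluding remarks}\label{sec:concl}

The bounds \eqref{e:J}--\eqref{e:K} involve no parameter other than the intensity.
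A point process that violates one of them at a single distance cannot be matched
by any of the models in Theorem~\ref{thm:main}, however the spectral density is
chosen. For example, consider a ball which on average contains one point, centred
at a typical point of the process. In all these models it contains on average at
least $1/\ee$ further points.

We expect Theorem~\ref{thm:main} to hold also for the models in
Section~\ref{sec:remaining}. We also leave open whether the Ginibre process is
extremal for $F$ and $G$ separately, a question which involves all the eigenvalues
of $C$ on a disc.

\appendix
\section*{Appendices}

\section{Proof of Lemma~\ref{lem:summary}}\label{app:summary}

By (C1) there are a Hilbert space $\mathcal H$ and a continuous map
$x\mapsto k_x\in\mathcal H$ such that $C(x,y)=\ip{k_x}{k_y}$ and the vectors $k_x$
span a dense subspace. The trace class operator $R=\int_{B_r}k_xk_x^*\dee x$ has
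the same non-zero eigenvalues as $C$ on $L^2(B_r)$. With the unit vector
$e=k_0/\sqrt\rho$, we have $\mu(r)=\ip{e}{Re}\le\lambda(r)$.

Suppose that $\lambda(r)<1$. Void probabilities of DPPs are Fredholm determinants,
so $1-F(r)=\det(1-R)>0$. The reduced Palm distribution is the DPP with kernel
$C(x,y)-C(x,0)C(0,y)/\rho$ \citep[Theorem~6.5]{ST}. This kernel equals
$\ip{Qk_x}{Qk_y}$, where $Q=1-ee^*$. Hence
\[
1-G(r)=\det(1-QRQ)=\det(1-R+Ree^*)=\det(1-R)\,\ip{e}{(1-R)^{-1}e}.
\]
Thus $J(r)=\ip{e}{(1-R)^{-1}e}$. The upper bound is now clear, and the lower bound
is Jensen's inequality.

\section{Proof of Proposition~\ref{prop:twist}}\label{app:twist}

Let $\mathcal G$ be the group of translations or, if $X$ is isotropic, the group
of orientation preserving rigid motions. This group is connected. The product
densities are continuous, so they are invariant under $\mathcal G$ at every point.

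We first show by induction on $n$ that every cyclic product
\[
C(x_1,x_2)C(x_2,x_3)\cdots C(x_n,x_1)
\]
is invariant under $\mathcal G$. Arguments with chordless cycles of this kind are
familiar for finite DPPs, cf.\ \citet{RKT}. The cases $n=1,2$ follow from
$\rho^{(1)}$ and $\rho^{(2)}$, and they show that $|C|$ is invariant. Let $n\ge3$.
If $C(x_i,x_j)\ne0$ for two indices that are not neighbours on the cycle, then the
product equals a product of two shorter cyclic products divided by
$|C(x_i,x_j)|^2$, and so it is invariant. Otherwise $\rho^{(n)}(x_1,\dots,x_n)$ is
$2(-1)^{n-1}$ times the real part of the product, plus terms made of shorter
cyclic products. Then the real part and the modulus are invariant. So the product
takes at most two values along an orbit of $\mathcal G$, and by continuity it is
constant.

Since $C(x,y)\ne0$ when $\|x-y\|$ is small, any $x$ is joined to the origin by a
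chain $0=x_0,\dots,x_n=x$ with all $C(x_j,x_{j+1})\ne0$. For $z\in\R^2$, put
\[
\chi_z(x)=\prod_{j=0}^{n-1}\frac{C(x_j+z,x_{j+1}+z)}{C(x_j,x_{j+1})} .
\]
This number has modulus one and is continuous in $z$. By the invariance of cyclic
products it does not depend on the chain, and
$C(x+z,y+z)=\overline{\chi_z(x)}C(x,y)\chi_z(y)$. Therefore, in the notation of
Appendix~\ref{app:summary}, $U_zk_x=\overline{\chi_z(x)}k_{x+z}$ defines a strongly
continuous family of unitary operators on $\mathcal H$.

Every $k_x$ is an eigenvector of $U_{y+z}^{-1}U_yU_z$, and the eigenvalue is
constant along chains. So this operator is a scalar, and $U$ is a continuous
projective representation of $\R^2$. By \citet{Bargmann}, such a representation
can be multiplied by continuous phases so that
$U_yU_z=\ee^{-\ii b\,y\wedge z}U_{y+z}$ for some $b\in\R$. The vector $U_xk_0$
differs from $k_x$ by a phase, and $\ip{U_xk_0}{U_yk_0}$ is of the form
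\eqref{e:twist}.

Now let $X$ be isotropic. Near the origin write $C_0=|C_0|\ee^{\ii\gamma}$, where
$\gamma$ is continuous and odd. The cyclic product for $(0,x,x+y)$ has argument
\[
\gamma(x+y)-\gamma(x)-\gamma(y)+b\,x\wedge y .
\]
Its invariance under the half-turn gives $\gamma(x+y)=\gamma(x)+\gamma(y)$ for
small $x$ and $y$. So $\gamma$ is linear near the origin, and after a linear change
of phases, $C_0$ is positive there and hence radial there. For any $z$, the cyclic
product for $(0,z/n,2z/n,\dots,z)$ is $C_0(-z/n)^nC_0(z)$. It is invariant under
rotations, so by taking $n$ large we see that $C_0$ is radial everywhere.

\section{Proof of Theorem~\ref{thm:up}}\label{app:up}

After multiplying $f$ by a character, we may assume that $B$ is centred at the
origin. As $\hat f\in L^1$, the function $A=|f|^2$ is continuous and tends to zero
at infinity. By the Cauchy--Schwarz inequality and Parseval's identity,
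\begin{equation}\label{e:CS}
\max|h|^2\le|B|\int|h|^2
\end{equation}
for every $h\in L^2(\R^d)$ with spectrum in $B$. Let $\sigma_d$ be the surface area
of the unit sphere in $\R^d$.

The first lemma uses the classical correspondence between radial band-limited
functions and even band-limited functions of one variable, cf.\ \citet{HV}.

\begin{lemma}\label{lem:line}
For every $p\in\R^d$ and every unit vector $\omega$,
\[
\frac{A(p)}{|B|}\ \le\ \frac{\sigma_d}2\int_0^\infty
\bigl[A(p+s\omega)+A(p-s\omega)\bigr]s^{d-1}\dee s .
\]
\end{lemma}

\begin{proof}
We may assume that the right hand side is finite. For $x\in\R^d$, let
\[
h(x)=\frac{f(p+\|x\|\omega)+f(p-\|x\|\omega)}2
=\int_B\hat f(\xi)\,\ee^{2\pi\ii p\cdot\xi}
\cos\bigl(2\pi(\omega\cdot\xi)\|x\|\bigr)\dee\xi .
\]
For real $\tau$, the distribution $x\mapsto\cos(2\pi\tau\|x\|)$ has its spectrum in
the closed ball of radius $|\tau|$ about the origin. This is the finite propagation
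speed of the wave equation. So by Fubini's theorem, $h$ has its spectrum in $B$. In
polar coordinates, $\int|h|^2$ is at most the right hand side in the lemma. Since
$h(0)=f(p)$, the claim follows from \eqref{e:CS}.
\end{proof}

Let $P\subset\R^d$ be finite and non-empty. For $p\in P$ and $v\ne0$, define
\[
w_p(v)=\mathrm P\bigl(\theta\cdot p\ge\theta\cdot p'\ \text{for all }p'\in P\bigr),
\]
where $\theta$ is uniformly distributed on the unit sphere of $v^\perp$. This is
where $d\ge2$ is needed. Note that $w_p(v)$ depends only on the line spanned by
$v$.

\begin{lemma}\label{lem:sweep}
If $\omega$ is uniformly distributed on the unit sphere, then
$\sum_{p\in P}\E w_p(\omega)\ge1$. Furthermore, for almost every $x\in\R^d$,
\[
\sum_{p\in P}w_p(x-p)\ \le\ \mathbf 1\{x\notin\conv P\}.
\]
\end{lemma}

\begin{proof}
The first claim holds because for each $\theta$, some $p\in P$ maximizes
$\theta\cdot p$.

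For the second claim, we discard the null set consisting of $P$, the boundary of
$\conv P$, and the lines through two points of $P$. Consider the closed convex cone
\[
N=\{\theta\in\R^d:\ \theta\cdot(p'-x)\le0\ \text{for all }p'\in P\}.
\]
For $\theta\perp x-p$, the event in the definition of $w_p(x-p)$ is the event
$\theta\in N$. If $x$ is an interior point of $\conv P$, then $N=\{0\}$ and all the
weights vanish.

In general, let $L$ be a uniformly distributed two-dimensional subspace of $\R^d$,
so that $L=\R^2$ when $d=2$. No two of the vectors $x-p$ are parallel. Hence,
almost surely, the sets $L_p=L\cap(x-p)^\perp$ are distinct lines. By symmetry,
$L_p$ is uniformly distributed among the lines in $(x-p)^\perp$. So the expected
number of unit vectors in $N\cap\bigcup_pL_p$ is $2\sum_pw_p(x-p)$.

The cone $N\cap L$ lies on one side of each line $L_p$. Each of these unit vectors
is therefore a boundary point of $N\cap L$ relative to $L$. A closed convex cone in
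a plane has at most two unit vectors on its boundary, and so
$2\sum_pw_p(x-p)\le2$.
\end{proof}

We can now prove \eqref{e:level}. Let $0<t<\max A$, and let $P$ be a finite
non-empty subset of the open set $U=\{A>t\}$. Multiply the inequality in
Lemma~\ref{lem:line} by $w_p(\omega)$, average over $\omega$, and sum over
$p\in P$. Using polar coordinates about each $p$ and Lemma~\ref{lem:sweep}, we get
\[
\frac t{|B|}\ \le\ \sum_{p\in P}\frac{A(p)}{|B|}\,\E w_p(\omega)
\ \le\ \int A(x)\sum_{p\in P}w_p(x-p)\dee x
\ \le\ \int_{\R^d\setminus\conv P}A .
\]
Let $P$ increase to a countable dense subset of $U$. Every point of $U$ then
eventually belongs to $\conv P$, and \eqref{e:level} follows by dominated
convergence.

Let $A^*$ be the non-increasing rearrangement of $A$ on $(0,\infty)$, and put
$\tau(v)=\int_v^\infty A^*$. If $0<t<A^*(v)$, then $|\{A>t\}|\ge v$, and so
\eqref{e:level} gives $t\le|B|\tau(v)$. Thus
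\[
-\tau'(v)=A^*(v)\le|B|\tau(v)\quad\text{for almost every }v>0,
\]
which means that $\ee^{|B|v}\tau(v)$ is non-decreasing. By \eqref{e:phi},
\[
\int\varphi A\ \le\ \int_0^\rho A^*=\tau(0)-\tau(\rho)
\ \le\ \bigl(1-\ee^{-\rho|B|}\bigr)\int A .
\]

It remains to exclude equality. It would force $A^*(v)=|B|\tau(0)\ee^{-|B|v}$ on
$(0,\rho)$, and hence equality for $f$ in \eqref{e:CS}. Then $f$ is a multiple of a
translate of the inverse Fourier transform of $\mathbf 1_B$. So $A$ is radial about
its unique maximum point, and its high level sets are balls. Its value at a small
distance $s$ from that point would therefore be $(\max A)\exp(-|B||B_1|s^d)$. By
analyticity in $s$, this would hold for all $s>0$. That is impossible, because the
radial profile of $f$ is given by a Bessel function and has zeros.

\section{Proof of Proposition~\ref{prop:weyl}}\label{app:weyl}

Put $s=r^2$. For an orthogonal projection $\Pi$, the norm $\|M_r\Pi M_r\|$ is the
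supremum of $\int_{B_r}|h|^2$ over unit vectors $h$ in the range of $\Pi$.

\subsection{Part (i)}

The range of $\Pi_I$ has the orthonormal basis $V_{e_n}e_{n'}$, where $n\in I$ and
$n'\ge0$. In the coordinates $z=\sqrt u\,\ee^{\ii\vartheta}$, such a function
equals, up to a sign,
\[
\pi^{-1/2}\ee^{\ii(n-n')\vartheta}\,\ell_k(u)\,u^{\alpha/2}\ee^{-u/2},
\qquad \alpha=|n-n'|,\quad k=\min(n,n').
\]
Here $\ell_k$ is the orthonormal Laguerre polynomial of degree $k$ for the weight
$u^\alpha\ee^{-u}$ on $(0,\infty)$. Functions with different values of $n-n'$ are
orthogonal also on $B_r$, so we may fix this value. That leaves $m'\le m$
functions, with distinct degrees $k_1<\dots<k_{m'}$. Their Gram matrix $\Gamma$ on
the complement of $B_r$ is
\[
\Gamma_{ij}=\int_s^\infty\ell_{k_i}(u)\ell_{k_j}(u)\,u^\alpha\ee^{-u}\dee u
=\ee^{-s}\int_0^\infty\ell_{k_i}(u+s)\ell_{k_j}(u+s)(u+s)^\alpha\ee^{-u}\dee u .
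\]
The same substitution gives the law of the smallest eigenvalue of a square complex
Wishart matrix \citep{Edelman}.

Since $(u+s)^\alpha\ge u^\alpha$, we have $\Gamma\ge\ee^{-s}\Gamma'$, where
$\Gamma'$ is the Gram matrix of the polynomials $\ell_{k_i}(\cdot+s)$ for the
weight $u^\alpha\ee^{-u}$. The polynomial $\ell_k(\cdot+s)$ has the same leading
coefficient as $\ell_k$. So its distance from the polynomials of lower degree is
one. By the Gram--Schmidt procedure, $\det\Gamma'\ge1$, and hence
$\det\Gamma\ge\ee^{-m's}$. All eigenvalues of $\Gamma$ lie in $(0,1)$. The smallest
one therefore satisfies
\[
\lambda_{\min}(\Gamma)\ \ge\ \det\Gamma\ \ge\ \ee^{-m's}\ \ge\ \ee^{-ms},
\]
which is the required bound.

The operator $M_r\Pi_IM_r$ is compact, so if $I\ne\emptyset$ its norm is attained
for some value of $n-n'$. Equality above requires $m'=m=1$, then $\alpha=0$, and
finally $\ell_k(\cdot+s)=\ell_k$. Thus $k=0$ and $I=\{0\}$.

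\subsection{Part (ii)}

Let $L_n$ be the usual Laguerre polynomials, and define the polynomials
\[
q_n(s)=(-1)^n\,\ee^s\int_s^\infty\ee^{-u}L_n(2u)\dee u .
\]
The inequality $q_n\ge1$ is due to \citet{Flandrin}; see also \citet{LO}. We need a
little more, so we give a proof. The generating function of the $L_n$ gives
\[
\sum_nq_n(s)y^n=\frac1{1-y}\exp\Bigl(\frac{2sy}{1+y}\Bigr).
\]
So $q_0=1$ and $q_n(0)=1$. By Mehler's formula for the Hermite polynomials $H_k$,
\[
\sum_nq_n'(s)y^n=\frac{2y}{1-y^2}\exp\Bigl(\frac{2sy}{1+y}\Bigr)
=\frac{2y}{\sqrt{1-y^2}}\sum_k\frac{H_k(\sqrt s)^2}{2^kk!}\,y^k .
\]
Both factors have non-negative coefficients, and the terms $k=0,1$ show that
$q_n'(s)>0$ for $n\ge1$ and $s>0$. Consequently,
\begin{equation}\label{e:q}
q_n(s)>1\ \text{ for } s>0\quad\text{and}\quad\lim_{s\to\infty}q_n(s)=\infty,
\qquad n\ge1 .
\end{equation}

Let $f,\psi\in\Fock$ be unit vectors, and let $\Sigma$ interchange the factors of
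$\Fock\otimes\Fock$. Then
\[
|\ip{f}{W(z)\psi}|^2
=\bigl\langle f\otimes\psi,\ (W(z)\otimes W(-z))\,\Sigma\,(f\otimes\psi)\bigr\rangle .
\]
Factorize $\Fock\otimes\Fock$ according to the variables $(w_1\pm w_2)/\sqrt2$. Both
operators act on the difference variable only: the first as $W(\sqrt2z)$, and
$\Sigma$ as $e_n\mapsto(-1)^ne_n$. The average of $W(\sqrt2z)$ over the circle
$|z|^2=u$ is diagonal, with entries $\ee^{-u}L_n(2u)$. Let $c_n(f,\psi)$ be the
squared norm of the component of $f\otimes\psi$ of degree $n$ in the difference
variable, so that $\sum_nc_n(f,\psi)=1$. Integrating over the disc and subtracting
from one, we obtain
\begin{equation}\label{e:tail}
\frac1\pi\int_{|z|^2>s}|\ip{f}{W(z)\psi}|^2\dee z
=\ee^{-s}\sum_nc_n(f,\psi)\,q_n(s).
\end{equation}
By \eqref{e:q} this is at least $\ee^{-s}$, which is the required bound.

Again the norm is attained, and equality requires $c_0(f,\psi)=1$ for some $f$.
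Then $f(w_1)\psi(w_2)$ is a function of $w_1+w_2$. Hence
$f'(w_1)\psi(w_2)=f(w_1)\psi'(w_2)$, and so $\psi$ is coherent.

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}
\label{app:main}

We show that \eqref{e:lambda} holds, and that it is strict unless $X$ is the
Ginibre process. By Lemma~\ref{lem:summary}, the same is then true of \eqref{e:J}
and \eqref{e:K}. For the Ginibre process, Lemma~\ref{lem:summary} and
\eqref{e:gin} turn all three inequalities into equalities.

In case (a), let $h\in L^2(B_r)$ be a unit eigenfunction for $\lambda(r)$, extended
by zero. Then $\lambda(r)=\int\varphi|\hat h|^2$. The function $\hat h$ has its
spectrum in $B_r$, so Theorem~\ref{thm:up} gives \eqref{e:lambda} with strict
inequality.

In case (b), by Proposition~\ref{prop:twist} and case (a), we may assume that $C$
has non-zero twist and that $C_0$ is radial. Normalize as in
Section~\ref{sec:weyl}, so that $\rho|B_r|=\nu r^2$. Let $I$ be a random set that
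contains each $n\ge0$ independently with probability $t_n$. It is almost surely
finite, its cardinality $m$ has mean $\nu$, and the operator in \eqref{e:T} is
$\E\Pi_I$. By Proposition~\ref{prop:weyl}(i) and Jensen's inequality,
\[
\lambda(r)\le\E\|M_r\Pi_IM_r\|\le1-\E\,\ee^{-mr^2}\le1-\ee^{-\nu r^2}.
\]
If equality holds, then almost surely $I\in\{\emptyset,\{0\}\}$ and $m=\nu>0$. So
the operator is $\Pi_{e_0}$, whose kernel is that of the Ginibre process.

In case (c) we have $\nu\le1$. By \eqref{e:T}, Proposition~\ref{prop:weyl}(ii) and
concavity,
\[
\lambda(r)\le\sum_it_i\|M_r\Pi_{\psi_i}M_r\|\le\nu\bigl(1-\ee^{-r^2}\bigr)
\le1-\ee^{-\nu r^2}.
\]
If equality holds, then $\nu=1$ and every $\psi_i$ with $t_i>0$ is coherent. As
these vectors are orthogonal, there is only one of them. Then $C_0(z)$ is
$\pi^{-1}\ee^{-|z|^2/2}$ times a character, and $X$ is the Ginibre process. This
proves Theorem~\ref{thm:main}.

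The first assertion of Corollary~\ref{cor} is case (b). For (i), note that
$V(\|x\|)$ is almost everywhere a non-negative mixture of a constant and of
indicators of balls about the origin, and apply \eqref{e:K}. For (ii), the variance
equals
\[
\rho|B_r|-\int|C(0,x)|^2\,|B_r\cap(B_r+x)|\dee x .
\]
The volume of the intersection is a non-increasing function of $\|x\|$, so the same
argument applies.

\section{Proof of Proposition~\ref{prop:none}}\label{app:none}

Let $C^\circ_0$ be the covariance function whose spectral density is the indicator
of the centred ball of volume $\rho$, and let $K^\circ$ be the corresponding
$K$-function. We show that $K^\circ$ is the only candidate for a smallest
$K$-function, and then that it is not the smallest.

The first step is essentially the local optimality result of \citet{BL}. Let $\xi$
and $\xi'$ be independent with density $\varphi/\rho$. Then
\[
K(r)=\int_{B_r}\E\bigl[1-\cos\bigl(2\pi x\cdot(\xi-\xi')\bigr)\bigr]\dee x .
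\]
By Fatou's lemma,
$\liminf_{r\to0}K(r)/r^{d+2}\ge\kappa_d\,\E\|\xi-\xi'\|^2$ for a constant
$\kappa_d>0$, and this is a limit with equality when $\varphi$ has bounded support.
Among probability densities bounded by $1/\rho$, the second moment about the mean
is minimized only by the uniform densities on balls of volume $\rho$. Therefore
$K\le K^\circ$ implies that $\varphi$ is the indicator of a ball, and then
$K=K^\circ$.

The function $h=|C^\circ_0|^2/\rho^2$ is radial, and its radial profile is analytic
and has zeros. Choose $r$ slightly larger than the first zero, so that the profile
is strictly increasing on some interval $[r-\epsilon,r+\epsilon]$. Let $L$ be a
non-orthogonal matrix with determinant one such that
$B_{r-\epsilon}\subset LB_r\subset B_{r+\epsilon}$. The sets $LB_r\setminus B_r$
and $B_r\setminus LB_r$ have the same positive volume, and $h$ is larger on the
first than on the second. Hence
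\[
\int_{B_r}h(Lx)\dee x=\int_{LB_r}h>\int_{B_r}h .
\]
The spectral density of $x\mapsto C^\circ_0(Lx)$ is the indicator of an ellipsoid
of volume $\rho$. So this function defines a DPP in case (a), and its $K$-function
at $r$ is smaller than $K^\circ(r)$.

\section{Proof of Proposition~\ref{prop:large}}\label{app:large}

By Proposition~\ref{prop:twist} and Theorem~\ref{thm:main}, we may assume that
$b=1$ and $\nu>1$. It suffices to show that
$\ee^{\nu r^2}(1-\mu(r))\to\infty$ as $r\to\infty$. By \eqref{e:mu},
\[
\mu(r)=\frac1{\pi\nu}\int_{B_r}|\tr(TW(z))|^2\dee z\ \le\ \frac{\tr T^2}\nu .
\]
The right hand side is less than one unless $T$ is a projection. So we may assume
that $T$ is the projection onto the span $\mathcal V$ of $\psi_1,\dots,\psi_\nu$,
where $\nu\ge2$ is an integer.

Write $\|\cdot\|_2$ for the Hilbert--Schmidt norm. Let $T_r$ be the operator whose
transform \eqref{e:transform} is that of $T$ multiplied by $\mathbf 1_{B_r}$. Then
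$\|T_r\|_2^2\le\nu$ and $\|T-T_r\|_2^2=\nu(1-\mu(r))$.

Factorize $\Fock^{\otimes\nu}=\Fock\otimes\Fock'$, where the first factor
corresponds to the variable $(w_1+\dots+w_\nu)/\sqrt\nu$ and the second to the
variables orthogonal to it. On the Hilbert--Schmidt operators of this space, let
$\mathcal Q$ be the orthogonal projection that restricts the transform in the first
factor to $|z|>\sqrt\nu\,r$. The transform of $T_r^{\otimes\nu}$ is supported where
all $|z_i|\le r$, and there $|z_1+\dots+z_\nu|/\sqrt\nu\le\sqrt\nu\,r$. So
$\mathcal Q(T_r^{\otimes\nu})=0$. The antisymmetrizer $\mathcal A$ acts on $\Fock'$
only, and hence also $\mathcal Q(\mathcal AT_r^{\otimes\nu})=0$. On the other hand,
$\mathcal AT^{\otimes\nu}=\Psi\Psi^*$, where
$\Psi=\det[\psi_i(w_j)]/\sqrt{\nu!}$. By a telescoping sum,
\begin{equation}\label{e:upper}
\|\mathcal Q(\Psi\Psi^*)\|_2^2\le\|T^{\otimes\nu}-T_r^{\otimes\nu}\|_2^2
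\le\nu^{\nu+2}\bigl(1-\mu(r)\bigr).
\end{equation}

Let $\Psi=\sum_j\sqrt{\beta_j}\,\phi_j\otimes\phi_j'$ be a Schmidt decomposition,
with $\beta_j>0$ and $\sum_j\beta_j=1$. By \eqref{e:tail},
\[
\ee^{\nu r^2}\|\mathcal Q(\Psi\Psi^*)\|_2^2
=\sum_{j,k}\beta_j\beta_k\sum_nc_n(\phi_k,\phi_j)\,q_n(\nu r^2).
\]
By \eqref{e:q} and \eqref{e:upper}, we are done unless $c_0(\phi_k,\phi_j)=1$ for
all $j$ and $k$.

In that case each $\phi_j$ is coherent, so there is only one of them. Then a common
translation of $w_1,\dots,w_\nu$ multiplies $\Psi$ by a constant. It follows that
$\mathcal V$ is invariant under translations, and hence under $D$. Let $Z$ be the
restriction of $D$ to $\mathcal V$. As
$W(z)=\ee^{-|z|^2/2}\ee^{zD^*}\ee^{-\bar zD}$, we get
\[
\tr(TW(z))=\ee^{-|z|^2/2}h(z),\qquad h(z)=\tr\bigl(\ee^{zZ^*}\ee^{-\bar zZ}\bigr).
\]
The translates of $h$ span a finite-dimensional space of real analytic functions.
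On this space the $L^2(B_1)$-norm is a norm, and translation by $z$ has norm at most
$M\ee^{M|z|}$ for some constant $M$. Since $h\ne0$, there is $c>0$ with
$\int_{z+B_1}|h|^2\ge c\,\ee^{-2M|z|}$ for all $z$. Taking $|z|=r+1$ gives
\[
1-\mu(r)\ \ge\ \frac c{\pi\nu}\,\ee^{-(r+2)^2-2M(r+1)} .
\]
As $\nu\ge2$, again $\ee^{\nu r^2}(1-\mu(r))\to\infty$.

\end{document}
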